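# Lower critical dimension of the Hopfield Neural Network with spatially correlated Ising patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hopfield network is fully connected, so its only geometry is the one it inherits from its data. We show that the dimension of the data decides which equilibrium phases it can have. The network has $N$ neurons and stores $\alpha N$ independent samples of the $d$-dimensional Ising model at inverse temperature $0<\beta<\beta_c(d)$. These patterns are correlated but have no long-range order. For $d\ge3$, at large load and network temperature $T$ up to a small multiple of $\alpha$, we prove that the network orders. Its overlap with every pattern vanishes, while its spontaneous magnetization is at least $1-Ce^{-c\alpha/(1+T)}$. For $d=1,2$ we prove that there is neither spontaneous magnetization nor ferromagnetic long-range order, at any positive load and any temperature. Both results include $T=0$, and the limit $N\to\infty$ is taken first. The proofs assume nothing about replica symmetry.

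## I. Introduction

The Hopfield Neural Network (HNN) [1] is the basic model of associative memory. For patterns with independent entries, Amit, Gutfreund and Sompolinsky [2] predicted a retrieval phase, a spin glass phase and a paramagnetic phase. The limiting free energy in this case has recently been established at every load and temperature [3–5].

Much less is known when each pattern has spatial structure. Löwe [6] proved capacity lower bounds for Markov chains, and Löwe and Vermet [7] treated exact retrieval of Ising patterns. Monasson [8] found that optimal couplings for spatially correlated data acquire a ferromagnetic mean. De Marzo and Iannelli [9] applied a signal-to-noise analysis to Ising chains and obtained a phase diagram with a retrieval region and a "fuzzy" region. They asked what happens for two-dimensional patterns.

This raises the question of whether the dimension of the data only moves the phase boundaries or changes the phases themselves. Let $\rho$ be the covariance of the patterns. The Hebbian coupling between neurons $i$ and $j$ is $\alpha\rho(i-j)$ plus a fluctuation of order $\sqrt{\alpha/N}$. A heavily loaded network is therefore a short-range ferromagnet of strength $\alpha$ perturbed by a mean-field spin glass of strength $\sqrt\alpha$. Reversing a domain of side $\ell$ costs about $\alpha\ell^{d-1}$ and may gain about $\sqrt\alpha\,\ell^{d/2}$ from the crosstalk. This is the balance that Imry and Ma [10] found in the random field Ising model. For that model, absence of order in $d\le2$ was proved by Aizenman and Wehr [11]. Order in $d\ge3$ was proved by Imbrie [12] and by Bricmont and Kupiainen [13], and a short proof was later given by Ding and Zhuang [14].

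Those theorems do not apply to the HNN. The crosstalk field depends on the state of the whole network, so the network can adapt the field to its own domains. Reversing a positive fraction of the neurons changes the field everywhere.

We prove that the dichotomy holds nevertheless. The overloaded network has a magnetized phase for $d\ge3$, and no such phase exists for $d\le2$. To our knowledge neither statement was known. From the random field literature we borrow the use of rare block fields [11], the simultaneous reversal of spins and disorder [14], and the coarse graining of contours [15]. There are three new ingredients:

1. a law-preserving modification of the patterns that rewards domains;
2. a bound of order $\alpha^{-1/2}$ on the response of the network to an independent random field;
3. a comparison inequality that separates the domains from the spin glass without solving the latter.

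The sections are arranged as follows.

- Sec. II states the results and replaces almost all the patterns by Gaussian ones.
- Sec. III treats one- and two-dimensional patterns.
- Sec. IV treats high loads and constructs the magnetized phase for $d\ge3$.
- Sec. V discusses the results. Two appendices contain the longer computations.

## II. Gaussian replacement technique for correlated patterns

### A. Model and results

Fix $d\ge1$ and $0<\beta<\beta_c(d)$, where $\beta_c(1)=\infty$. Let $\xi$ be the nearest-neighbour ferromagnetic Ising model on $\mathbb Z^d$ in zero field. Let $\Lambda=\{1,\dots,n\}^d$ and $N=n^d$. The patterns $\xi^1,\dots,\xi^K$ are independent copies of $\xi$ restricted to $\Lambda$, and they form the rows of a matrix $\Xi$. We assume $K/N\to\alpha\in(0,\infty)$. Up to an additive constant, the Hebbian energy of $\sigma\in\{\pm1\}^\Lambda$ is

$$H(\sigma)=-\frac{|\Xi\sigma|^2}{2N}=-\frac N2\sum_{\mu}m_\mu(\sigma)^2,\qquad m_\mu(\sigma)=\frac{\xi^\mu\cdot\sigma}N .$$

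We measure order by

$$m(\sigma)=\frac1N\sum_{i\in\Lambda}\sigma_i,\qquad Q_\ell(\sigma)=\frac1N\sum_B\Big|\sum_{i\in B\cap\Lambda}\sigma_i\Big|,$$

where $B$ runs over a fixed grid of cubes of side $\ell$. We write $\langle\cdot\rangle_h$ for the Gibbs average with energy $H-hNm$ at temperature $T\ge0$. At $T=0$ this is the uniform average over ground states. The symbol $\beta$ always refers to the patterns.

**Theorem 1.** *Let $d\le2$ and $0<\beta<\beta_c(d)$. For every $\alpha>0$ and $T\ge0$,*

$$\lim_{h\downarrow0}\limsup_{N\to\infty}\mathbb E\langle m\rangle_h=0,\qquad \lim_{\ell\to\infty}\limsup_{N\to\infty}\mathbb E\langle Q_\ell\rangle_0=0 .$$

*Moreover, for every $\varepsilon>0$ there are $\ell$ and $\eta>0$ such that, with probability tending to one, every $\sigma$ with $H(\sigma)\le\min H+\eta N$ has $|m(\sigma)|\le Q_\ell(\sigma)\le\varepsilon$.*

**Theorem 2.** *Let $d\ge3$ and $0<\beta<\beta_c(d)$. There are $c,C>0$, depending only on $d$ and $\beta$, such that for all $\alpha>0$, $T\ge0$, $h>0$ and $\ell\ge1$,*

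$$\liminf_{N\to\infty}\mathbb E\langle m\rangle_h\ge1-Ce^{-c\alpha/(1+T)},\qquad \liminf_{N\to\infty}\mathbb E\langle Q_\ell\rangle_0\ge1-Ce^{-c\alpha/(1+T)} .$$

*Moreover, for every $\ell$ there is $\eta>0$ such that, with probability tending to one, every $\sigma$ with $H(\sigma)\le\min H+\eta N$ has $Q_\ell(\sigma)\ge1-Ce^{-c\alpha}$.*

**Theorem 3.** *For $d\ge1$ and $0<\beta<\beta_c(d)$ there is $\alpha_0(d,\beta)$ such that $\mathbb E\langle\max_\mu m_\mu^2\rangle_h\to0$ for all $\alpha\ge\alpha_0$, $T\ge0$ and $h\in\mathbb R$.*

In Secs. II and III, constants $c,C$ may depend on $d,\beta,\alpha,T$. In Sec. IV and Appendix B they depend only on $d,\beta$. Terms $o(N)$ may depend on all fixed parameters, but they are uniform in the potential $f$ introduced below.

### B. Properties of the patterns

Put $\rho(x)=\mathbb E\xi_0\xi_x$ and $\chi=\sum_x\rho(x)$. We use three known facts.

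**(P1) Mixing.** Let $\mathcal F_r$ be generated by the spins outside $B_r=[-r,r]^d$. Then $|\mathbb E[\xi_0|\mathcal F_r]|\le\varphi(r):=Ce^{-cr}$ [16]. By uniqueness of the Gibbs measure, $\mathbb E[g|\mathcal F_r]\to\mathbb Eg$ uniformly for each local function $g$. The covariance $\rho$ is nonnegative, decays exponentially, and takes a value $\rho_1>0$ at nearest neighbours.

**(P2) Clusters.** The field $\xi$ is obtained by giving independent fair signs to the clusters of a stationary ergodic percolation with $\mathbb P(i\leftrightarrow j)=\rho(i-j)$ [17]. The clusters are finite. If $\pi(i)$ is the lexicographically first site in the cluster of $i$, then $\mathbb E|\pi(0)|^2\le\sum_x|x|^2\rho(x)<\infty$.

**(P3) Concentration.** In boxes with free boundary conditions, the model satisfies a logarithmic Sobolev inequality for single spin flips, with a constant independent of the box [18].

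For a convex $D$-Lipschitz function $g$, the squared decreases under single flips sum to at most $4D^2$. A flip changes probabilities by a bounded factor. Tensorization, Herbst's argument and the infinite-volume limit therefore give

$$\operatorname{Var}g\le CD^2,\qquad \log\mathbb Ee^{\lambda(g-\mathbb Eg)}\le C\lambda^2D^2\quad(\lambda>0). \tag{1}$$

Here $g$ may depend on any number of independent patterns and standard Gaussian variables, and $C=C(d,\beta)$. In particular the patterns are sub-Gaussian. By the usual net argument, $\|\Xi\|\le C\sqrt{(1+\alpha)N}$ up to Gaussian tails.

Conditioning on either sublattice shows that $\operatorname{Var}(v\cdot\xi)\ge c|v|^2$. Thus the Fourier transform of $\rho$ is smooth and bounded below. Its square root gives $\rho=a*a$, where $a$ is even, decays faster than any power, and has sum $\sqrt\chi$. The matrix $A=(a(i-j))_{i,j\in\Lambda}$ satisfies

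$$cI\le A\le CI,\qquad \sum_{i,j\in\Lambda}|(A^2)_{ij}-\rho(i-j)|=o(N). \tag{2}$$

To treat all temperatures together, let $(\gamma_\sigma)$ be independent centered Gumbel variables of scale one. For any numbers $x_\sigma$, the maximum of $x_\sigma+\gamma_\sigma$ is $\log\sum e^{x_\sigma}$ plus a centered Gumbel variable. Hence, for a potential $f:\{\pm1\}^\Lambda\to\mathbb R$,

$$F(f):=\mathbb E\max_\sigma[-H(\sigma)+T\gamma_\sigma+f(\sigma)]$$

equals $T\,\mathbb E\log\sum_\sigma e^{(-H+f)/T}$ when $T>0$. For all $T\ge0$, convexity gives

$$\mathbb E\langle f\rangle_h\le F(hNm+f)-F(hNm). \tag{3}$$

For any matrix $X$ of patterns,

$$\frac{|X\sigma|^2}{2N}=\max_u\Big[u\cdot X\sigma-\frac{N|u|^2}2\Big].$$

Restricting to $|u|\le R$, for a large constant $R$, changes nothing unless $\|X\|>R\sqrt N$. The resulting error in expectation is exponentially small. With this cutoff our maxima are convex and $O(\sqrt N)$-Lipschitz in $X$. Eq. (1) and the Gumbel property then give the following.

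**(C)** Each such maximum has variance $O(N)$. For $\eta\le1$, the expected largest of $e^{\eta N}$ such maxima exceeds the largest expectation by at most $C\sqrt\eta\,N+o(N)$.

### C. Replacing the patterns

Let $k=k_N\to\infty$ with $k\le N^{1/4}$. Let $\Xi_k$ consist of the first $k$ patterns. Put $K'=K-k$, and let $W$ be an independent $K'\times N$ standard Gaussian matrix. Define

$$U(\sigma)=\frac{|WA\sigma|^2}{2N}+\frac{|\Xi_k\sigma|^2}{2N}+T\gamma_\sigma,\qquad \tilde F(f)=\mathbb E\max(U+f).$$

For independent entries, the idea of retaining a few patterns and making the others Gaussian appears in [4,5]. For dependent entries we need the following lemma, proved in Appendix A.

**Lemma 4.** *Let $\nu$ be a finite nonzero measure on pairs $(\sigma,u)$ with $\sigma\in\{\pm1\}^\Lambda$, $u\in\mathbb R^{K'}$, $|u|\le R$ and $\|u\|_\infty\le\epsilon$. Put $Z(X)=\int e^{u\cdot X\sigma}d\nu$. If $\Xi'$ consists of $K'$ patterns, then*

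$$|\mathbb E\log Z(\Xi')-\mathbb E\log Z(WA)|\le(\eta(\epsilon)+o(1))R^2N,$$

*uniformly in $\nu$, where $\eta(\epsilon)\to0$ as $\epsilon\to0$.*

**Proposition 5.** *Uniformly in $f$, we have $F(f)=\tilde F(f)+o(N)$.*

*Proof.* Absorb the Gumbel variables into $f$. For a set $S$ of $k$ pattern indices, let $M_S$ be the maximum of $f(\sigma)+u\cdot\Xi\sigma-N|u|^2/2$ subject to

$$|u_S|\le R,\qquad |u_{S^c}|\le R,\qquad \|u_{S^c}\|_\infty\le R/\sqrt k.$$

When $\|\Xi\|\le R\sqrt N$, the unconstrained maximum equals $\max_SM_S$: take $S$ to index the $k$ largest entries of the optimal $u$ in absolute value. The $M_S$ have the same law, and there are $e^{o(N)}$ of them. By (C), $F(f)=\mathbb EM_S+o(N)$ with $S=\{1,\dots,k\}$.

Condition on $\Xi_k$, maximize over $u_S$, and restrict $u_{S^c}$ to a $1/b$-net of its domain. Replace the remaining maximum by $b^{-1}\log\sum\exp(b\,\cdot)$. The expected error is $O(N\log b/b)$. For fixed $b$, Lemma 4 replaces the other patterns by $WA$ at a cost $o(N)$. We then let $b\to\infty$.

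Finally we remove the constraints. In the Gaussian model the unconstrained optimizer has $u_{S^c}=WA\sigma/N$, where $\sigma$ can be chosen to depend on $W$ only through $W^{\mathsf T}W$. The direction of $u_{S^c}$ is therefore uniform. All the constraints hold at this optimizer, except with probability $O(Ne^{-cN/k})$. ∎

### D. Reversing spins together with the disorder

Let $\omega$ denote $W$, the Gumbel variables, and the $k$ retained patterns with their clusters. For $\tau\in\{\pm1\}^{\mathbb Z^d}$, define $\omega^\tau$ by

$$W\mapsto W\tau,\qquad \xi_i^\mu\mapsto\tau_{\pi_\mu(i)}\xi^\mu_i,\qquad \gamma_\sigma\mapsto\gamma_{\tau\sigma}.$$

Here $\tau$ also denotes the corresponding diagonal matrix. By (P2), $\omega^\tau$ has the law of $\omega$. Moreover, $U(\tau\sigma;\omega^\tau)$ is obtained from $U(\sigma;\omega)$ by the substitutions

$$A\mapsto\tau A\tau,\qquad \xi_i^\mu\mapsto\tau_i\tau_{\pi_\mu(i)}\xi_i^\mu. \tag{4}$$

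By the $L^1$ ergodic theorem, we can and do let $k$ grow so slowly that

$$\mathbb E\max_{\mu\le k}\sum_{i\in\Lambda}|i-\pi_\mu(i)|^2\le CN. \tag{5}$$

Consider a $k\times N$ matrix $\zeta^\mu_i=\xi^\mu_i\,p(i,\pi_\mu(i))$, with $p$ deterministic and $|p|\le2$. Since $|\mathbb E\zeta^\mu_i\zeta^\mu_j|\le4\rho(i-j)$, the off-diagonal entries of $\zeta\zeta^{\mathsf T}$ have second moment $O(N)$. Hence

$$\mathbb E\|\zeta\|^2\le\mathbb E\max_{\mu\le k}\sum_ip(i,\pi_\mu(i))^2+O(k\sqrt N). \tag{6}$$

**Lemma 6.** *For $h>0$, we have $F(hNQ_\ell)\le F(hNm)+CN\ell^{-1/4}+o(N)$.*

*Proof.* By Proposition 5 we may work with $\tilde F$. We have $NQ_\ell(\sigma)=\max_\tau\tau\cdot\sigma$, where $\tau$ ranges over sign functions that are constant on the cubes of the grid.

For such a $\tau$, the decay of $a$ gives $|(A-\tau A\tau)\sigma|^2\le CN/\ell+o(N)$ for all $\sigma$. Also, $\tau_i\ne\tau_{\pi(i)}$ requires either that $i$ be within $\sqrt\ell$ of a cube boundary or that $|i-\pi(i)|\ge\sqrt\ell$. By Eqs. (5) and (6), the second substitution in Eq. (4) changes $\Xi_k$ by a matrix of mean squared norm at most $CN/\sqrt\ell+o(N)$. Therefore

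$$\tilde F(h\,\tau\cdot\sigma)\le\tilde F(hNm)+CN\ell^{-1/4}+o(N),$$

uniformly in $\tau$. Apply (C) to the $2^{(1+o(1))N/\ell^d}$ choices of $\tau$ on $\Lambda$. ∎

## III. Hopfield Neural Network with one- and two-dimensional patterns

We show that a magnetized state cannot be nearly optimal. From such a state we build a new sample of the disorder, with exactly the same law, and a state whose value of $U$ is extensively larger.

**Proposition 7.** *Let $d\le2$. Suppose that $\sigma^*=\sigma^*(\omega)$ satisfies $\mathbb EU(\sigma^*)\ge\tilde F(0)-o(N)$ along a sequence of sizes. Then $\mathbb E\,m(\sigma^*)^2\to0$ along that sequence.*

*Proof.* Write $m=m(\sigma^*)$, and extend $\sigma^*$ by zero outside $\Lambda$. For dyadic $\ell$, take a grid of cubes of side $\ell$ with an independent uniform shift. Let $P_\ell$ be the orthogonal projection onto functions constant on these cubes, and put $V_N(\ell)=\mathbb E|P_\ell\sigma^*|^2/N$. For $\ell'>\ell$ the grids can be taken nested, so

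$$V_N(\ell)-V_N(\ell')=\frac1N\mathbb E|(P_\ell-P_{\ell'})\sigma^*|^2 . \tag{7}$$

Pass to any subsequence along which $\mathbb Em^2\to q$ and $V_N(\ell)\to V(\ell)$ for all dyadic $\ell$. Then $V(\ell)$ decreases to a limit $V(\infty)$. We must show that $q=0$.

Fix $t\ge1$ and $\ell$. The constants below depend on neither. Give each cube $B$ an independent standard Gaussian $g_B$. Set $\tau=-1$ on the cubes with $g_B<-t$, and $\tau=1$ elsewhere. With $\delta=\mathbb P(g_B<-t)<1/6$, we have

$$\kappa:=\mathbb Eg_B\tau_B\in[2t\delta,1],\qquad \mathbb P(\tau_i\ne\tau_j)\le2\delta|i-j|_1/\ell .$$

Put $\omega'=\omega^\tau$, $W'=W\tau$ and $\sigma'=\tau\sigma^*$. Conditionally on the grid and on $g$, the disorder $\omega'$ has the law of $\omega$. Thus each of $\omega$ and $\omega'$, taken separately, is independent of the grid and $g$.

*Step 1: the cost of the domains.* Condition on $\omega$ and average Eq. (4) over $\tau$. By Jensen's inequality, we obtain a lower bound on replacing both matrices by their averages. The average of $\tau A\tau$ differs from $A$ by at most $C\delta/\ell$ in operator norm. By Eqs. (5) and (6), the averaged pattern matrix differs from $\Xi_k$ by a matrix $\zeta$ with $\mathbb E\|\zeta\|^2\le CN\delta^2/\ell^2+o(N)$. Consequently

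$$\mathbb EU(\sigma';\omega')\ge\tilde F(0)-C\delta N/\ell-o(N). \tag{8}$$

*Step 2: the direction of the crosstalk.* Define

$$e=N^{-1/2}\mathbf 1_\Lambda,\qquad x=A\sigma',\qquad y=\frac{W'e}{|W'e|},\qquad \theta=\frac{y\cdot W'x}N .$$

We have $|\theta|\le C$ outside an exponentially negligible event. Since $\tau$ is independent of $\sigma^*$,

$$\frac{(e\cdot x)|W'e|}{N}-bm\to0\ \text{ in }L^2,\qquad b:=(1-2\delta)\sqrt{\alpha\chi}.$$

Replacing $W'$ by $W'(I-2ee^{\mathsf T})$ preserves the law of $\omega'$. Evaluating $U$ at $\sigma'$ after this replacement gives

$$\tilde F(0)\ge\mathbb EU(\sigma';\omega')+2N\,\mathbb E[b^2m^2-b\theta m]-o(N).$$

Together with Eq. (8), this yields

$$\mathbb E\theta m\ge cq-C/\ell-o(1). \tag{9}$$

*Step 3: rewarding the domains.* For the cubes contained in $\Lambda$, let $e_B=\ell^{-d/2}\mathbf 1_B$. Let $\Pi$ project onto the subspace of $\operatorname{span}\{e_B\}$ orthogonal to $e$. Set

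$$W''=W'+y\Big[\Pi\Big(\sum_Bg_Be_B-W'^{\mathsf T}y\Big)\Big]^{\mathsf T}.$$

Given the grid and $W'e$, the vector $\Pi W'^{\mathsf T}y$ is a standard Gaussian in the range of $\Pi$, independent of the other components of $W'$. We have replaced it by an independent copy. The resulting disorder $\omega''$ therefore has the law of $\omega$.

By adding one independent Gaussian coordinate, we can write $\Pi W'^{\mathsf T}y=\Pi\sum_Bg'_Be_B$. Given the grid, the $g'_B$ are independent standard Gaussians, independent of $g$. Convexity of the squared norm gives

$$U(\sigma';\omega'')\ge U(\sigma';\omega')+\theta\,x\cdot\Pi\sum_B(g_B-g'_B)e_B . \tag{10}$$

On $\operatorname{span}\{e_B\}$, the operator $I-\Pi$ has rank one. Removing $\Pi$ from Eq. (10) thus costs $O(\sqrt N)$ in expectation. Next, the decay of $a$ gives

$$e_B\cdot x=\sqrt\chi\,\tau_B\,e_B\cdot\sigma^*+O(\ell^{d/2-1}).$$

These errors contribute at most $CN\ell^{-d/2-1}$ in expectation.

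Two sums remain. Since $g$ is independent of $\sigma^*$,

$$\sum_Bg_B\tau_B\,e_B\cdot\sigma^*=\kappa N\ell^{-d/2}m+o(N)\quad\text{in }L^2.$$

The other sum is $z\cdot\sigma^*$, where $z=\sum_B\tau_Bg'_Be_B$ has independent standard Gaussian coefficients. This vector may be correlated with $\sigma^*$. We therefore write

$$z\cdot\sigma^*=z\cdot(P_\ell-P_{\ell'})\sigma^*+(P_{\ell'}z)\cdot\sigma^*.$$

By the Cauchy–Schwarz inequality and Eq. (7),

$$\frac1N\mathbb E|z\cdot\sigma^*|\le\ell^{-d/2}\sqrt{V_N(\ell)-V_N(\ell')}+(\ell')^{-d/2}+o(1).$$

Now use $\mathbb EU(\sigma';\omega'')\le\tilde F(0)$ together with Eqs. (8)–(10). Divide by $N\ell^{-d/2}$, and let first $N$ and then $\ell'$ tend to infinity. We obtain

$$c\,t\delta\,q\le C\delta\,\ell^{d/2-1}+C\sqrt{V(\ell)-V(\infty)}+C/\ell .$$

Since $d\le2$, letting $\ell\to\infty$ gives $q\le C/t$. As $t$ is arbitrary, $q=0$. ∎

*Proof of Theorem 1.* A maximizer $\sigma^*$ of $U+hNm$ satisfies

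$$U(\sigma^*)\ge\max U-2hN,\qquad hN\,\mathbb Em(\sigma^*)\ge\tilde F(hNm)-\tilde F(0).$$

Apply Proposition 7 along arbitrary sequences $h\to0$, $N\to\infty$, and then use Proposition 5 at fixed $h$. Since $F(hNm)\ge F(0)$ by symmetry and convexity, we get

$$\lim_{h\downarrow0}\limsup_{N\to\infty}\frac{F(hNm)-F(0)}{hN}=0. \tag{11}$$

By Eq. (3), $hN\,\mathbb E\langle m\rangle_h\le F(2hNm)-F(0)$, which proves the first claim.

By Eq. (11) and Lemma 6, for each $\varepsilon$ there is $h>0$ such that $F(hNQ_\ell)-F(0)\le\varepsilon hN/4+o(N)$ for all large $\ell$. Eq. (3) gives the second claim. At $T=0$, the same bound and (C) give the last claim with $\eta=\varepsilon h/2$. ∎

## IV. Hopfield Neural Network at high load and in three or more dimensions

From now on $\alpha\ge4$, and constants do not depend on $\alpha$ or $T$. Removing the retained patterns from $U$ leaves

$$U^G(\sigma)=\frac{K'}{2N}|A\sigma|^2+\Phi_W(\sigma)+T\gamma_\sigma,\qquad \Phi_W(\sigma)=\frac{|WA\sigma|^2-K'|A\sigma|^2}{2N}.$$

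The first term is the ferromagnet, and $\Phi=\Phi_W$ is the crosstalk. Put $F^G(f)=\mathbb E\max(U^G+f)$.

Standard bounds on Gaussian matrices [19] give $\mathbb E\max|\Phi|\le C\sqrt\alpha N$. They also show that all singular values of $W$ lie in $[\frac13\sqrt{\alpha N},3\sqrt{\alpha N}]$, outside an exponentially negligible event.

### A. Response to a random field and loss of memory

This subsection holds in every dimension. We need the following form of Talagrand's comparison theorem, derived in Appendix B. See [20] for a sharper statement of this kind.

**Lemma 8.** *Let $X$ be a centered Gaussian process on a finite set, with canonical diameter $O(\sqrt N)$. Suppose that $\|Y_i-Y_j\|_{\psi_2}\le\|X_i-X_j\|_2$ and $\max_i\mathbb E|Y_i|=O(\sqrt N)$. Then, for a universal $c_0$ and every $f$,*

$$\mathbb E\max(f+Y)\le\mathbb E\max(f+c_0X)+o(N).$$

**Lemma 9.** *Let $g$ be an independent standard Gaussian vector. For fixed $t\ge0$ and every $f$,*

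$$\mathbb E\max_\sigma[f+\Phi+t\,g\cdot\sigma]\le\mathbb E\max_\sigma[f+\Phi]+\frac{Ct^2N}{\sqrt\alpha}+o(N).$$

*Proof.* Let $W'$ be an independent copy of $W$. Put $u(\sigma)=WA\sigma/N$ and $X_\sigma=u(\sigma)\cdot W'A\sigma$. Condition on a $W$ that satisfies the singular value bounds. If $\sigma_1,\sigma_2$ differ at $D$ sites, then

$$\mathbb E(X_{\sigma_1}-X_{\sigma_2})^2\ge c|u_1\otimes\sigma_1-u_2\otimes\sigma_2|^2\ge cD|u_1+u_2|^2\ge c\alpha\frac{D(N-D)}N .$$

The corresponding increment of $|g\cdot\sigma|$ has sub-Gaussian norm at most $C\sqrt{\min(D,N-D)}$. Since $g\cdot\sigma\le|g\cdot\sigma|$, Lemma 8 allows us to replace $t\,g\cdot\sigma$ by $bX_\sigma$, where $b=Ct/\sqrt\alpha$.

If $b\le1/2$, choose $s\le2b$ with $s\sqrt{1-s^2}=b$. The matrix $W_s=\sqrt{1-s^2}\,W+sW'$ has the law of $W$, and

$$\Phi_W+bX=\Phi_{W_s}+s^2(\Phi_W-\Phi_{W'}).$$

The expected gain is therefore at most $Cs^2\sqrt\alpha N$, as required. If $b>1/2$, the trivial bound $tN$ suffices. ∎

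**Proposition 10.** *There is $\alpha_0(d,\beta)$ such that, for $\alpha\ge\alpha_0$ and uniformly in $f$,*

$$\mathbb E\max_\sigma\Big[U^G+f+\frac{|\Xi_k\sigma|^2}N\Big]=F^G(f)+o(N). \tag{12}$$

*In particular, $F(f)=F^G(f)+o(N)$.*

*Proof.* Fix $t$. By Eq. (1), the increments of $v\cdot\Xi_k\sigma$ on $\{|v|\le t\}\times\{\pm1\}^\Lambda$ are dominated, in the sense of Lemma 8, by those of

$$C\big(t\,g\cdot\sigma+\sqrt N\,g'\cdot v\big),$$

where $g'$ is a standard Gaussian vector in $\mathbb R^k$. The last term has expected supremum $O(\sqrt{Nk})=o(N)$. Lemma 8, applied to finite nets, and Lemma 9 show that adding $t|\Xi_k\sigma|$ raises the expected maximum by at most $Ct^2N/\sqrt\alpha+o(N)$.

Choose $\alpha_0\ge4$ so that $C/\sqrt{\alpha_0}\le1/4$, and use

$$\frac{|\Xi_k\sigma|^2}N=\max_{t\ge0}\Big[t|\Xi_k\sigma|-\frac{Nt^2}4\Big].$$

The variable $t$ can be restricted to a finite grid in a bounded interval, with arbitrarily small error per neuron. Then (C) gives the upper bound in Eq. (12). The lower bound is trivial. The last assertion follows from Proposition 5. ∎

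*Proof of Theorem 3.* Double the weight of pattern 1 and condition on that pattern. Apply Proposition 5 to the other patterns, retaining $k-1$ of them. Eq. (12) shows that adding $Nm_1^2/2$ changes $F(hNm)$ by $o(N)$. By exchangeability and (C), the same is true on adding $N\max_\mu m_\mu^2/2$. Eq. (3), which also holds for random $f$, concludes the proof. ∎

### B. Contours

Let $d\ge3$. Fix an integer $r_0\ge2$ with $\sum_{|x|_1>r_0}|x|_1\rho(x)\le\rho_1$. Extend configurations by $+1$ outside $\Lambda$, and let $\partial\sigma$ be the set of edges whose endpoints disagree. Call two edges adjacent if their midpoints are within $\ell^1$-distance $r_0$. The *contours* of $\sigma$ are the connected components of $\partial\sigma$.

A contour $\Gamma$ meets every unit square in an even number of edges. It is therefore the edge boundary of a set $V(\Gamma)\subset\Lambda$. The isoperimetric inequality gives $|V(\Gamma)|\le|\Gamma|^{3/2}$.

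Fix $L\ge1$. Let $\tau_L(\sigma)$ be the product of the functions $1-2\cdot\mathbf 1_{V(\Gamma)}$ over all contours with $|\Gamma|\ge L$. Let $s_L(\sigma)=|\partial\tau_L(\sigma)|$ be their total size. The configuration $\sigma'=\tau_L(\sigma)\sigma$ has these contours erased. We claim that

$$|A\sigma'|^2-|A\sigma|^2\ge2\rho_1s_L(\sigma)-o(N). \tag{13}$$

By Eq. (2), the left side is $\sum_{i,j\in\mathbb Z^d}\rho(i-j)(\sigma'_i\sigma'_j-\sigma_i\sigma_j)+o(N)$. With $\tau=\tau_L(\sigma)$, only pairs with $\tau_i\ne\tau_j$ contribute.

If such a pair has $|i-j|_1\le r_0$, a shortest path between them meets an erased contour and hence no other contour. Thus $\sigma'_i=\sigma'_j$, and the term is nonnegative. Nearest neighbours alone contribute $4\rho_1s_L$. For the remaining pairs we use

$$\#\{i:\tau_i\ne\tau_{i+x}\}\le|x|_1|\partial\tau|. \tag{14}$$

They lose at most $2\rho_1s_L$, which proves Eq. (13).

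Fix $\varepsilon\in(0,1]$ and put $\lambda=1+\log(1/\varepsilon)$. Let $s$ be a fixed multiple of $N$ with $\varepsilon N/L\le s\le4dN$. Let $\mathcal T$ be the set of $\tau$ with $|\partial\tau|\le s$ whose contours all have size at least $L$. The following consequence of the coarse graining in [15] is proved in Appendix B. It is the estimate for which $d\ge3$ is essential.

**Lemma 11.** *With $C$ independent of $L$, $s$ and $\varepsilon$,*

$$\log|\mathcal T|\le C\lambda s,\qquad \mathbb E\max_{\tau\in\mathcal T}g\cdot\tau\le C\sqrt\lambda\,s .$$

### C. Separating the domains from the spin glass

The next lemma says that the freedom to insert domains increases the optimal crosstalk energy by at most a multiple of their surface.

**Lemma 12.** *For any nonempty $I\subset\mathcal T\times\{\pm1\}^\Lambda$ and any function $f$ on $I$,*

$$\mathbb E\max_{(\tau,\sigma)\in I}[f+\Phi(\tau\sigma)]\le\mathbb E\max_{(\tau,\sigma)\in I}[f+\Phi(\sigma)]+C\sqrt{\alpha\lambda}\,s+o(N).$$

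*Proof.* Put $w_\tau(i)=\sum_j|(A^2)_{ij}|\mathbf 1\{\tau_i\ne\tau_j\}$. By Eq. (14) and the decay of $a$, both $\sum_iw_\tau(i)$ and $\sum_i\sqrt{w_\tau(i)}$ are at most $Cs$. With independent standard Gaussian vectors $g,g',g''$, define

$$Y(\tau,\sigma)=C_1\sqrt\alpha\Big[g\cdot\tau+\sum_i\sqrt{w_\tau(i)}\,g'_i\sigma_i+\sqrt{s/N}\,g''\cdot\sigma\Big].$$

We first show that, for $C_1$ large enough,

$$\mathbb E\max_I[f+\Phi(\tau\sigma)]\le\mathbb E\max_I[f+\Phi(\sigma)+Y]+o(N). \tag{15}$$

We adapt the interpolation proof of the Sudakov–Fernique inequality [21]. With $W'$ an independent copy of $W$, set

$$z(\tau,\sigma)=N^{-1/2}\big(\sqrt t\,WA\tau\sigma+\sqrt{1-t}\,W'A\sigma\big),$$

$$\phi(t)=\frac1N\mathbb E\log\sum_I\exp N\Big(f+\frac{|z|^2-\mathbb E|z|^2}2+\sqrt{1-t}\,Y\Big).$$

The values $\phi(1)$ and $\phi(0)$ are within $O(1)$ of the two expectations in Eq. (15). Let the labels 1 and 2 denote independent samples from the interpolating Gibbs measure. Gaussian integration by parts gives

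$$\phi'(t)=\frac N4\,\mathbb E\big\langle\mathcal E-\|Y_1-Y_2\|_2^2\big\rangle,\qquad \mathcal E=\frac1N\sum_{i,j}(A^2)_{ij}\big(\tilde v_i\cdot\tilde v_j-v_i\cdot v_j\big).$$

Here $\|Y_1-Y_2\|_2$ is the canonical distance of $Y$, and

$$v_i=\sigma_{1i}z_1-\sigma_{2i}z_2,\qquad \tilde v_i=\tau_{1i}\sigma_{1i}z_1-\tau_{2i}\sigma_{2i}z_2 .$$

The term coming from the Hessian of $|z|^2/2$ is cancelled by the derivative of the centering.

Let $D_\tau$ and $D_\sigma$ be the Hamming distances between the two samples. When $\|W\|,\|W'\|\le3\sqrt{\alpha N}$,

$$|z_1|^2,\ |z_2|^2\le C\alpha N,\qquad |z_1-z_2|^2\le C\alpha(D_\tau+D_\sigma).$$

The pairs $(i,j)$ for which $\tau_1$ and $\tau_2$ differ at $i$ or at $j$ contribute at most $C\alpha D_\tau$ to $\mathcal E$. For any other pair, the bracket vanishes unless $\tau_{1i}\ne\tau_{1j}$, and then its absolute value is at most $|v_i|^2+|v_j|^2$. Finally, $|v_i|=|z_1-z_2|$ whenever $\sigma_{1i}=\sigma_{2i}$. Hence

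$$\mathcal E\le C\alpha\Big[D_\tau+\sum_{i:\,\sigma_{1i}\ne\sigma_{2i}}w_{\tau_1}(i)+\frac sND_\sigma\Big]\le\|Y_1-Y_2\|_2^2$$

for large $C_1$. The exceptional event contributes $o(1)$ to $\phi'$. This proves Eq. (15).

It remains to remove the three terms of $Y$. The first costs at most $C\sqrt{\alpha\lambda}\,s$ by Lemma 11. So does the second, because Gaussian concentration gives

$$\mathbb E\max_{\tau\in\mathcal T}\sum_i\sqrt{w_\tau(i)}\,|g'_i|\le Cs+C\sqrt{s\log|\mathcal T|}.$$

The third is a random field on $\sigma$ with variance $C_1^2\alpha s/N$. By Lemma 9 it costs at most $C\sqrt\alpha\,s+o(N)$. ∎

*Proof of Theorem 2.* Let $\Sigma_s=\{\sigma:s/2<s_L(\sigma)\le s\}$, and suppose it is nonempty. Index its elements by the pairs $(\tau,\sigma')$ with $\tau=\tau_L(\sigma)$ and $\sigma'=\tau\sigma$. We apply Eq. (13) to the ferromagnetic term. We apply Lemma 12 to the crosstalk, conditionally on the Gumbel variables.

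For each $\sigma'$, it remains to maximize $\gamma_{\tau\sigma'}$ over at most $|\mathcal T|$ values of $\tau$. Distinct $\sigma'$ use disjoint sets of Gumbel variables. These maxima are therefore independent centered Gumbel variables, shifted by at most $\log|\mathcal T|$. Altogether,

$$\mathbb E\max_{\Sigma_s}U^G\le F^G(0)-\big(c\alpha-C\sqrt{\alpha\lambda}-C\lambda T\big)s+o(N). \tag{16}$$

Choose $\lambda=c'\alpha/(1+T)$ with $c'$ small, so that $\varepsilon=e^{1-\lambda}$. We may assume that $\lambda\ge1$ and that $\alpha$ exceeds a large constant, since otherwise the theorem is trivial for a suitable $C$. The bracket in Eq. (16) is then at least 1, for every $L$.

Put $f_L=s_L\mathbf 1\{s_L>\varepsilon N/L\}$. Apply Eq. (16) to the finitely many relevant values $s=2^j\varepsilon N/L$, $j\ge1$. By (C) and Proposition 10,

$$F(f_L)\le F(0)+o(N). \tag{17}$$

Eq. (3) now gives $\mathbb E\langle s_L\rangle_0\le\varepsilon N/L+o(N)$ for every fixed $L$.

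Given $\ell$, choose a dyadic $L\ge\ell^d$. The configuration $\sigma$ differs from $\tau_L(\sigma)$ only inside the sets $V(\Gamma)$ with $|\Gamma|<L$. Also, $\tau_L(\sigma)$ is constant on all but at most $s_L(\sigma)$ cubes. Therefore

$$Q_\ell(\sigma)\ge1-\frac2N\sum_{j\ge0:\,2^j<L}2^{(j+1)/2}s_{2^j}(\sigma)-\frac{\ell^d s_L(\sigma)}N . \tag{18}$$

It follows that $\liminf_N\mathbb E\langle Q_\ell\rangle_0\ge1-11\varepsilon$.

For $h>0$, Eq. (3) and Lemma 6 give

$$hN\,\mathbb E\langle m\rangle_h\ge F(hNm)-F(0)\ge hN\,\mathbb E\langle Q_\ell\rangle_0-C_{\alpha,T}N\ell^{-1/4}-o(N).$$

Letting $N\to\infty$ and then $\ell\to\infty$ proves the bound on the magnetization.

Finally take $T=0$ and $0<\eta<\varepsilon/L$. By Eq. (17) and (C), with probability tending to one, every state within $\eta N$ of the minimum energy has $f_{2^j}=0$ for all $2^j\le L$. Eq. (18) gives the last claim. ∎

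## V. Conclusions

For Ising patterns anywhere in the range $0<\beta<\beta_c(d)$, the HNN has a magnetized equilibrium phase if and only if $d\ge3$. In that phase the network has no macroscopic overlap with any pattern. Its low-energy states are ordered over arbitrarily long distances, although every stored pattern has a finite correlation length. For the one- and two-dimensional patterns that serve in [9] as models of texts and images, the crosstalk breaks this order at every load. A fully connected network thus has a lower critical dimension, equal to two, which it inherits from its data.

The results concern equilibrium and low-energy states, with $N\to\infty$ taken before $h\downarrow0$ or $\ell\to\infty$. They do not describe the metastable states reached by the zero-temperature dynamics. They also do not exclude macroscopic domains of opposite sign at exactly $h=0$, because the walls between such domains cost only $o(N)$.

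Three questions remain open: the boundary of the magnetized phase in $d\ge3$, the growth of the domain size with $\alpha$ in $d\le2$, and the corresponding dichotomy for Dense Associative Memories.

## Appendix A: Detailed computations for the Gaussian replacement

We prove Lemma 4 by the interpolation used for independent disorder in [22]. The new point is an approximate integration by parts for the Ising field.

Let $X_t=\sqrt t\,\Xi'+\sqrt{1-t}\,WA$, and let $\langle\cdot\rangle$ be the average associated with $Z(X_t)$. Fix a row $\mu$ and write

$$\psi_i=\langle u_\mu\sigma_i\rangle,\qquad \psi_{ij}=\langle u_\mu^2\sigma_i\sigma_j\rangle-\psi_i\psi_j,\qquad w=\langle u_\mu^2\rangle .$$

The quantities $\psi_i$ and $\psi_{ij}$ are the first two derivatives of $\log Z$ in that row. We have $|\psi_{ij}|\le w$, and third derivatives are bounded by $C\epsilon w$. Gaussian integration by parts gives

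$$\frac d{dt}\mathbb E\log Z(X_t)=\frac12\sum_{\mu,i}\Big[t^{-1/2}\,\mathbb E\xi_i^\mu\psi_i-\sum_j(A^2)_{ij}\mathbb E\psi_{ij}\Big].$$

Since $\sum_\mu\langle u_\mu^2\rangle\le R^2$, by Eq. (2) it suffices to show that

$$\Big|\mathbb E\xi^\mu_i\psi_i-\sqrt t\sum_{j\in\Lambda}\rho(i-j)\mathbb E\psi_{ij}\Big|\le\sqrt t\,\eta(\epsilon)\,\mathbb Ew . \tag{A1}$$

Condition on everything except $\xi=\xi^\mu$, viewed as a field on $\mathbb Z^d$. Center $B_r$ and $\mathcal F_r$ at $i$, and decompose

$$\xi_i=\big(\xi_i-\mathbb E[\xi_i|\mathcal F_r]\big)+\sum_{l>r}\Delta_l,\qquad \Delta_l=\mathbb E[\xi_i|\mathcal F_{l-1}]-\mathbb E[\xi_i|\mathcal F_l].$$

By (P1), $|\Delta_l|\le2\varphi(l-1)$.

*Distant terms.* Let $\xi'$ be a conditionally independent copy of $\xi$ given $\mathcal F_l$. Then

$$\mathbb E\Delta_l\psi_i(\xi)=\mathbb E\Delta_l[\psi_i(\xi)-\psi_i(\xi')].$$

Let $p$ and $p'$ be the two Gibbs densities. Their exponents differ by at most $b|u_\mu|$, where $b=2\sqrt t|B_l|$. Applying Jensen's inequality to the ratio of the partition functions gives

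$$|\log(p/p')|\le b\big(|u_\mu|+\langle|u_\mu|\rangle+\langle|u_\mu|\rangle'\big).$$

Since $|p-p'|\le\frac12(p+p')|\log(p/p')|$, we get

$$|\psi_i(\xi)-\psi_i(\xi')|\le\tfrac32b\,\big(w(\xi)+w(\xi')\big).$$

The fields $\xi$ and $\xi'$ have the same law. The distant terms therefore contribute at most $C\sqrt t\sum_{l>r}|B_l|\varphi(l-1)\,\mathbb Ew$.

*Local term.* Let $\xi^\circ$ be $\xi$ with its entries in $B_r$ set to zero. It is $\mathcal F_r$-measurable. Along the segment from $\xi^\circ$ to $\xi$, the quantity $w$ changes by a factor of at most $e^{2\epsilon|B_r|}$. Taylor expansion at $\xi^\circ$ shows that the local term equals

$$\sqrt t\sum_{j\in B_r\cap\Lambda}\mathbb E\big[\operatorname{Cov}(\xi_i,\xi_j|\mathcal F_r)\,\psi_{ij}(\xi^\circ)\big]+O\big(t\epsilon|B_r|^2e^{2\epsilon|B_r|}\,\mathbb Ew\big).$$

Replacing $\psi_{ij}(\xi^\circ)$ by $\psi_{ij}(\xi)$ causes an error of the same form. Thus Eq. (A1) holds with

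$$\eta(\epsilon)=C\inf_r\Big\{\epsilon|B_r|^2e^{2\epsilon|B_r|}+\sum_{l>r}|B_l|\varphi(l-1)+\sum_{j\in B_r}\big\|\operatorname{Cov}(\xi_i,\xi_j|\mathcal F_r)-\rho(i-j)\big\|_\infty\Big\}.$$

The middle sum also bounds $\sum_{j\notin B_r}\rho(i-j)$, and it tends to zero as $r\to\infty$.

Each term of the last sum tends to zero by (P1). For $j\ne i$, conditioning first on $\mathcal F_{|j-i|_\infty-1}$ bounds that term by $3\varphi(|j-i|_\infty-1)$. The last sum therefore tends to zero by dominated convergence. Hence $\eta(\epsilon)\to0$. ∎

## Appendix B: Detailed computations for the magnetized phase

*Proof of Lemma 8.* Let $D=O(\sqrt N)$ bound the diameter. Generic chaining and the majorizing measure theorem [19, Theorems 8.5.5 and 8.6.1] give a universal $c_1$ with the following property. For every subset $J$ of indices,

$$\max_{i,j\in J}|Y_i-Y_j|\le c_1\big(\mathbb E\max_JX+rD\big)$$

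with probability at least $1-2e^{-r^2}$.

Take $c_0=2c_1$ and normalize so that $\max f=f(i_0)=0$. Put $\psi=\mathbb E\max(f+c_0X)\ge0$. For $l\ge1$, the level set $J_l=\{f\ge-l\}$ satisfies $c_0\mathbb E\max_{J_l}X\le\psi+l$. Therefore

$$\max(f+Y)\le Y_{i_0}+\frac\psi2+1+\sup_{l\ge1}\Big(c_1Dr_l-\frac l2\Big),$$

where $\mathbb P(r_l>r)\le2e^{-r^2}$. By a union bound, the last supremum has expectation at most $O(\sqrt{N\log N})$. ∎

*Proof of Lemma 11.* For $\tau\in\mathcal T$, put $V=\{\tau=-1\}$. Let $V_j$ be the union of the dyadic cubes of side $2^j$ in which $V$ has density greater than $1/2$. Thus $V_0=V$.

Let $R$ be one such cube or the union of two adjacent ones. The isoperimetric inequality in $R$ states that $\min(|R\cap V|,|R\setminus V|)$ is at most $C2^j$ times the number of edges of $\partial\tau$ in $R$. This has two consequences.

- We have $|V_j\triangle V|\le C2^js$.
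- Each boundary face of $V_j$ separates two cubes whose union contains at least $c2^{j(d-1)}$ edges of $\partial\tau$. Since $d\ge3$, the number of faces is at most $n_j:=Cs4^{-j}$.

The set $V_j$ is determined by its faces, and it is empty when $n_j<1$. We claim that the number $\mathcal N_j$ of possible sets $V_j$ satisfies

$$\log\mathcal N_j\le C\lambda(j+1)4^{-j}s. \tag{B1}$$

For each face, choose one edge of $\partial\tau$ in the two cubes. This edge determines the face up to a bounded number of choices.

Suppose first that $4^j\ge L$. We choose at most $n_j$ faces among $CN$. Since $s\ge\varepsilon N/L$, the logarithm of the number of choices is at most $Cn_j\log(CL4^j/\varepsilon)$. This gives Eq. (B1).

Suppose next that $4^j<L$. There are at most $s/L$ contours, and we choose a root edge in each. The logarithm of the number of choices of roots is at most

$$\frac sL\log\frac{CL^2}\varepsilon\le C\lambda(j+1)4^{-j}s.$$

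Walk around a spanning tree of each contour, starting at its root, and list the chosen edges as they are met. This describes them by at most $n_j$ displacement vectors of total length at most $2r_0s$. There are at most $(C(1+s/n_j))^{dn_j}$ such lists. There are at most $C^{n_j+s/L}$ ways to divide a list among the roots and recover the faces. This proves Eq. (B1) in the second case.

Taking $j=0$ gives $\log|\mathcal T|\le C\lambda s$. For the second bound, extend $g$ by zero outside $\Lambda$ and write

$$g\cdot\tau=g\cdot\mathbf 1-2\sum_{j\ge0}g\cdot(\mathbf 1_{V_j}-\mathbf 1_{V_{j+1}}).$$

The $j$th summand ranges over at most $\mathcal N_j\mathcal N_{j+1}$ centered Gaussian variables, each of variance at most $C2^js$. Hence

$$\mathbb E\max_{\mathcal T}g\cdot\tau\le C\sqrt\lambda\,s\sum_{j\ge0}\sqrt{(j+1)2^{-j}}\le C\sqrt\lambda\,s.\qquad∎$$

## References

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

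[2] D. J. Amit, H. Gutfreund and H. Sompolinsky, Phys. Rev. Lett. **55**, 1530 (1985).

[3] F. Camilli, P. Contucci and E. Mingione, *The solution of the Hopfield model with Gaussian patterns*, arXiv:2610.32618.

[4] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat, *Free energy of the Hopfield model*, arXiv:2611.03306.

[5] A. Barra and F. Durante, *Existence of the thermodynamic limit for the Hopfield model*, arXiv:2610.41938.

[6] M. Löwe, Ann. Appl. Probab. **8**, 1216 (1998).

[7] M. Löwe and F. Vermet, Statist. Probab. Lett. **75**, 237 (2005).

[8] R. Monasson, J. Phys. I France **3**, 1141 (1993).

[9] G. De Marzo and G. Iannelli, *Effect of spatial correlations on Hopfield Neural Network and Dense Associative Memories*, arXiv:2207.05218.

[10] Y. Imry and S.-K. Ma, Phys. Rev. Lett. **35**, 1399 (1975).

[11] M. Aizenman and J. Wehr, Commun. Math. Phys. **130**, 489 (1990).

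[12] J. Z. Imbrie, Commun. Math. Phys. **98**, 145 (1985).

[13] J. Bricmont and A. Kupiainen, Commun. Math. Phys. **116**, 539 (1988).

[14] J. Ding and Z. Zhuang, *Long range order for random field Ising and Potts models*, Commun. Pure Appl. Math. **77** (2024).

[15] D. S. Fisher, J. Fröhlich and T. Spencer, J. Stat. Phys. **34**, 863 (1984); J. T. Chalker, J. Phys. C **16**, 6615 (1983).

[16] H. Duminil-Copin, A. Raoufi and V. Tassion, Ann. of Math. **189**, 75 (2019).

[17] G. Grimmett, *The Random-Cluster Model* (Springer, 2006), Chap. 4.

[18] R. Bauerschmidt and B. Dagallier, *Log-Sobolev inequality for near critical Ising models*, Commun. Pure Appl. Math. **77** (2024).

[19] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[20] R. van Handel, *On the subgaussian comparison theorem*, preprint (2025).

[21] S. Chatterjee, *An error bound in the Sudakov–Fernique inequality*, arXiv:math/0510424.

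[22] P. Carmona and Y. Hu, Ann. Inst. H. Poincaré Probab. Statist. **42**, 215 (2006).
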